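# A CURVATURE-FREE SUBSTITUTE FOR KANTOROVICH'S UNIQUENESS THEOREM FOR CONE INCLUSIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of the uniqueness part of Kantorovich's theorem for an inclusion $f(p)\in K$, where $K$ is a closed convex cone and $p$ lies in a complete Riemannian manifold. Assume Robinson's surjectivity condition at $p_0$ and an $L$-average Lipschitz condition along the geodesics from $p_0$. If the initial residual is below an explicit threshold $\Phi(r)$, then the space of paths of speed at most $r$ from $p_0$ to the solution set is contractible. In particular, the solutions within distance $r$ form a connected set. No bound on the curvature or the injectivity radius is needed, and for smooth $L$ the threshold cannot be raised. For constant $L$, Kantorovich's constant $1/2$ is replaced by $1/(2\tau_*)=0.4167\ldots$, where $\tau_*\tanh\tau_*=1$. For the path space, this constant stays optimal on surfaces under a global Hessian bound, although such a bound allows a larger constant in flat space.

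## 1. INTRODUCTION

Kantorovich's theorem [7] has three conclusions: a solution exists, Newton's method converges to it, and there is no other solution in a specified ball. Wang [15, 16] placed this theorem and Smale's point estimates [13] in the common framework of Lipschitz conditions with $L$-average. Riemannian versions were obtained in [3, 6], and Li and Wang [9] found uniqueness balls whose radii do not involve the curvature.

Robinson [12] extended Newton's method to inclusions in a cone; see [5] for a later refinement. Wang, Huang and Li [14] carried it over to the problem

$$f(p)\in K,\tag{1.1}$$

where $f:M\to\mathbb R^n$ is a $C^1$ mapping on a complete Riemannian manifold and $K$ is a closed convex cone. Their method is the following.

**Algorithm 1.1.** Given $p_k$, let $v_k$ be the shortest vector in $T_{p_k}M$ with $f(p_k)+Df(p_k)v_k\in K$, and put $p_{k+1}=\exp_{p_k}v_k$.

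They proved existence and convergence with the classical constants, on every complete manifold. The third conclusion has no counterpart in [14], since solutions of (1.1) are usually not isolated. It is natural to ask instead whether all solutions in a specified ball are connected, inside that ball, to the one found by the algorithm, and whether this too can be guaranteed without any information on $M$.

The closest earlier results known to us are Euclidean. A set of positive reach [4] meets small balls in geodesically convex sets [1], and the reach of a zero set is bounded below by Smale's and Kantorovich's quantities [2, 8]. Polyak's convexity principle [11] is of a similar nature. An approach through the reach is not available here: under the hypotheses of [14], an arbitrarily good initial point can have two nearest solutions (Example 4.1). Nor need the nearby solutions form a contractible set, as the height function of a thin cylinder shows.

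We prove that the object which does remain contractible is the space of short paths from the initial point to the solution set. Let $\xi$ be the normalized initial residual of [14], and let $r$ satisfy $\int_0^rL<1$. Under the hypotheses described in Section 2, our criterion (Theorem 3.1) is $\xi<\Phi(r)$, where

$$\Phi(r):=\min_{\sigma\ge0}\left\{\sqrt{r^2+\sigma^2}-\int_0^rL(u)\sqrt{(r-u)^2+\sigma^2}\,du\right\}.\tag{1.2}$$

The choice $\sigma=0$ corresponds to the usual majorizing function. The Lipschitz condition is needed only along geodesics from the initial point. Under that hypothesis, and for smooth $L$, the threshold is optimal even for connectedness of the solution set (Theorem 3.2).

Section 4 contains theorems of Kantorovich's and Smale's type, and examines whether the full Lipschitz condition gives more when $L$ is constant. On manifolds it does not: for every $r<1/L$ we construct complete surfaces on which the path space is disconnected just above $\Phi(r)$ (Theorem 4.1). In flat space it does, but the flat criterion fails, even for the solution set itself, for metrics arbitrarily close to the Euclidean one (Theorem 4.2). Thus curvature, which has no effect on the existence criterion, does affect the connectedness criterion.

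## 2. NOTIONS AND PRELIMINARIES

Throughout, $M$ is a complete connected finite-dimensional Riemannian manifold. Open and closed balls are written $B(p,r)$ and $\overline B(p,r)$, and $P_{c,q,p}$ is parallel transport from $p$ to $q$ along $c$. Let $f:M\to\mathbb R^n$ be $C^1$, and let $K\ne\mathbb R^n$ be a closed convex cone.

We fix $p_0\in M$ and always assume Robinson's condition: the convex process $W_{p_0}v:=Df(p_0)v-K$ maps $T_{p_0}M$ onto $\mathbb R^n$. Then [12]

$$\beta:=\|W_{p_0}^{-1}\|=\sup_{\|y\|\le1}\ \min\{\|v\|: Df(p_0)v\in y+K\}$$

is finite. Put

$$\Psi(p):=\beta\,d(f(p),K),\qquad \xi:=\Psi(p_0).$$

Let $L$ be a positive nondecreasing function on an interval $[0,R)$, and let $r_0<R$ satisfy $\int_0^{r_0}L=1$.

**Definition 2.1.** On $B(p_0,r)$, the derivative $Df$ satisfies

(i) the *$L$-average Lipschitz condition* [14] if, for every geodesic $c$ from $p$ to $q$ whose length $l$ satisfies $d(p_0,p)+l<r$,

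$$\beta\|Df(q)P_{c,q,p}-Df(p)\|\le\int_{d(p_0,p)}^{d(p_0,p)+l}L(u)\,du;$$

(ii) the *radial $L$-average Lipschitz condition* if, for every unit speed geodesic $c$ with $c(0)=p_0$,

$$\beta\|Df(c(t))P_{c,c(t),c(s)}-Df(c(s))\|\le\int_s^tL(u)\,du\qquad(0\le s\le t<r).\tag{2.1}$$

Condition (ii) is modelled on the radius Lipschitz condition of [16]. It follows from (i), because $d(p_0,c(s))\le s$ and $L$ is nondecreasing. By continuity, (2.1) extends to $t=r$.

We recall the convergence theorem [14, Theorem 3.1]. Suppose that

$$\varphi(t):=\xi-t+\int_0^tL(u)(t-u)\,du$$

has a zero, let $r_1$ be its smallest zero, and assume (i) on $B(p_0,r_1)$. Then Algorithm 1.1 converges to a solution in $\overline B(p_0,r_1)$.

**Definition 2.2.** Let $S:=f^{-1}(K)$ and $S_r:=S\cap\overline B(p_0,r)$. For $\varepsilon\ge0$, let $\mathcal P_r^\varepsilon$ be the set of $r$-Lipschitz curves $c:[0,1]\to M$ with $c(0)=p_0$ and $\Psi(c(1))\le\varepsilon$, endowed with the uniform metric. We write $\mathcal P_r:=\mathcal P_r^0$.

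These spaces are compact by the Arzelà–Ascoli theorem, and $c\mapsto c(1)$ maps $\mathcal P_r$ continuously onto $S_r$. Contractible spaces are understood to be nonempty.

Let $Y$ be the set of unit vectors $y$ with $\langle y,k\rangle\le0$ for all $k\in K$, and put $g_y:=\beta\langle y,f\rangle$.

**Lemma 2.1.** *For $y\in Y$, we have $g_y\le\Psi$ and $\|\operatorname{grad}g_y(p_0)\|\ge1$. Moreover, $\Psi$ is $C^1$ on $M\setminus S$, and for each $p\notin S$ there is $y\in Y$ such that $g_y$ and $\Psi$ have the same value and gradient at $p$.*

*Proof.* For $k\in K$ we have $\langle y,f\rangle\le\|f-k\|$, so $g_y\le\Psi$. Choose $v$ with $\|v\|\le\beta$ and $Df(p_0)v\in-y+K$. Then $Dg_y(p_0)v\le-\beta$, which gives the gradient bound. Finally, let $\Pi$ be the projection onto $K$. Outside $K$, the function $d(\cdot,K)$ is $C^1$ with gradient $y=(x-\Pi x)/\|x-\Pi x\|$ at $x$. This vector belongs to $Y$ and is orthogonal to $\Pi x$. ∎

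In all our examples, $n=1$, $\|\operatorname{grad}f(p_0)\|=1$, and $K$ is $\{0\}$ or $(-\infty,0]$. Then $\beta=1$, and a bound $\|D^2f\|\le L$ on $B(p_0,r)$ implies (i) with the constant function $L$.

## 3. CONNECTEDNESS CRITERION

Let $0<r<r_0$. The expression minimized in (1.2) is at least $(1-\int_0^rL)\sqrt{r^2+\sigma^2}$. Hence the minimum is attained and $\Phi(r)>0$.

A unit speed geodesic $c:[0,r]\to M$ with $c(0)=p_0$ will be called *$y$-normal* if

$$\operatorname{grad}g_y(c(r))=-\mu c'(r)\quad\text{for some }\mu>0.$$

It need not be minimizing.

**Lemma 3.1.** *Assume (2.1), and let $y\in Y$. Then $\operatorname{grad}g_y$ has no zero in $\overline B(p_0,r)$, and every $y$-normal geodesic satisfies*

$$g_y(p_0)-g_y(c(r))\ge\Phi(r).$$

*Proof.* For a unit speed geodesic $c$ from $p_0$, put

$$e:=c'(0),\qquad z(t):=-P_{c,p_0,c(t)}\operatorname{grad}g_y(c(t)).$$

By (2.1), $z$ is absolutely continuous and $\|z'\|\le L$ almost everywhere. Therefore

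$$\|z(t)-z(0)\|<1\le\|z(0)\|\qquad(0\le t\le r),\tag{3.1}$$

which proves the first assertion.

If $c$ is $y$-normal, then $z(r)=\mu e$, and (3.1) gives $\langle z(0),e\rangle>0$. Define

$$X(t):=\frac{r\,z(0)}{\langle z(0),e\rangle}-te=(r-t)e+v,\qquad v\perp e,$$

and let $\sigma:=\|v\|$. Since $X'=-e$ and $\langle z(r),X(r)\rangle=0$, integration by parts yields

$$g_y(p_0)-g_y(c(r))=\int_0^r\langle z,e\rangle\,dt=\|z(0)\|\,\|X(0)\|+\int_0^r\langle z',X\rangle\,dt.\tag{3.2}$$

As $\|X(t)\|=\sqrt{(r-t)^2+\sigma^2}$, the right-hand side is at least $\Phi(r)$. ∎

The next lemma shows that normal geodesics are the only obstruction to contractibility. It uses the broken geodesics of Morse theory [10, §16].

**Lemma 3.2.** *Let $\varepsilon\ge0$. Suppose that, for each $y\in Y$, the gradient of $g_y$ has no zero in $\overline B(p_0,r)$ and $g_y(c(r))<\varepsilon$ for every $y$-normal geodesic $c$. Then $\mathcal P_r^\varepsilon$ is contractible.*

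*Proof.* **Step 1: reduction to polygons.** Choose $N$ so that $\rho:=r/N$ is less than the injectivity radius at every point of $\overline B(p_0,r)$. With $q_0=p_0$, put

$$Q:=\{q\in M^N: d(q_{i-1},q_i)\le\rho,\ 1\le i\le N\},\qquad Q^\varepsilon:=\{q\in Q:\Psi(q_N)\le\varepsilon\}.$$

We identify $q$ with the geodesic polygon passing through $q_i$ at time $i/N$. Transporting the vectors $\exp_{q_{i-1}}^{-1}q_i$ back to $p_0$ along the polygon gives a homeomorphism of $Q$ onto a product of closed balls. So $Q$ is compact and contractible.

For $s\in[0,1]$, replace $c\in\mathcal P_r^\varepsilon$ on each interval $[(i-1)/N,(i-1+s)/N]$ by the minimizing geodesic with the same endpoints. This is a deformation retraction of $\mathcal P_r^\varepsilon$ onto $Q^\varepsilon$. It therefore suffices to show that $Q^\varepsilon$ is a deformation retract of $Q$.

**Step 2: descent directions.** The functions $E_i(q):=\frac12d(q_{i-1},q_i)^2$ are smooth on an open neighbourhood $O$ of $Q$. Consider the compact set

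$$A:=\{(q,y)\in Q\times Y: g_y(q_N)\ge\varepsilon\}.$$

We claim that for $(q,y)\in A$ there is $w\in T_qM^N$ such that

$$Dg_y(q_N)w_N<-1,\qquad DE_i(q)w<0\ \text{ whenever }E_i(q)\ge\rho^2/2.\tag{3.3}$$

Otherwise, Gordan's theorem of the alternative gives $\lambda_0,\dots,\lambda_N\ge0$, not all zero, with $\lambda_0Dg_y+\sum_i\lambda_iDE_i=0$ at $q$, and with $\lambda_i=0$ for each edge shorter than $\rho$. If $c_i:[0,1]\to M$ is the $i$-th edge, this relation reads

$$\lambda_ic_i'(1)=\lambda_{i+1}c_{i+1}'(0)\quad(1\le i<N),\qquad\lambda_0\operatorname{grad}g_y(q_N)=-\lambda_Nc_N'(1).$$

Taking norms gives $\lambda_1=\dots=\lambda_N=\lambda_0\|\operatorname{grad}g_y(q_N)\|/\rho$. Hence all the multipliers are positive, every edge has length $\rho$, and the polygon has no corner. It is then a $y$-normal geodesic, contrary to $g_y(q_N)\ge\varepsilon$. This proves the claim.

Extend each such $w$ to a smooth compactly supported vector field. Condition (3.3) is open in $(q,y)$. Thus there are finitely many fields $w^j$, one of which satisfies (3.3) at each point of $A$.

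**Step 3: the deformation.** Let $U_j$ be the open set of $q\in O$ at which $\Psi(q_N)>\varepsilon$ and $w^j$ satisfies (3.3) with $\Psi$ in place of $g_y$. By Lemma 2.1, these sets cover $Q\setminus Q^\varepsilon$. A partition of unity gives a smooth field $w$ on $\bigcup_jU_j$ satisfying the same inequalities and bounded by a constant $C$.

A trajectory of $w$ starting at $q\in Q\setminus Q^\varepsilon$ stays in $Q$, and $\Psi$ decreases along it at rate at least one. Its maximal existence time $T(q)$ is therefore at most $\Psi(q_N)-\varepsilon$, and its length is at most $C(\Psi(q_N)-\varepsilon)$. It has a limit as $t\uparrow T(q)$, which lies in $Q^\varepsilon$ by maximality. Keep the trajectory at this limit for $t\ge T(q)$, and keep the points of $Q^\varepsilon$ fixed.

The resulting map is continuous in $(q,t)$. For $t<T(q)$, this is continuous dependence on initial data. For $t\ge T(q)$, choose $t'<T(q)$ at which $\Psi-\varepsilon<\eta$. Nearby trajectories satisfy the same inequality at time $t'$, and afterwards move by at most $C\eta$. At points of $Q^\varepsilon$, use the length bound from time zero. Since $T$ is bounded, we have the required deformation retraction. ∎

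We can now prove the main theorem.

**Theorem 3.1.** *Let $0<r<r_0$. Suppose that $Df$ satisfies the radial $L$-average Lipschitz condition on $B(p_0,r)$ and that*

$$\xi\le\Phi(r).\tag{3.4}$$

*Then $\mathcal P_r$ and $S_r$ are nonempty and connected. If (3.4) is strict, then $\mathcal P_r$ is contractible. If $Df$ also satisfies the $L$-average Lipschitz condition on $B(p_0,r)$, then Algorithm 1.1 converges to a point of $S_r$.*

*Proof.* By Lemmas 2.1 and 3.1, every $y$-normal geodesic satisfies $g_y(c(r))\le\xi-\Phi(r)$. Lemma 3.2 thus applies to every $\varepsilon>0$, and also to $\varepsilon=0$ when (3.4) is strict. In either case $\mathcal P_r=\bigcap_{\varepsilon>0}\mathcal P_r^\varepsilon$ is a nested intersection of nonempty compact connected sets. Hence it is nonempty and connected, and so is its image $S_r$.

Taking $\sigma=0$ in (1.2) gives $\varphi(r)\le0$. So $r_1\le r$, and the last assertion follows from [14, Theorem 3.1]. ∎

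**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, let $\xi<\Phi(r)$. Then:*

(i) *$S_r$ is path connected;*

(ii) *$S_r$ is contractible if $r$ is less than the injectivity radius at $p_0$, in particular if $M$ is a Hadamard manifold;*

(iii) *every loop at $p_0$ of length at most $r-d(p_0,S)$ is freely homotopic in $\overline B(p_0,r)$ to a loop of solutions.*

*Proof.* Assertion (i) is immediate. In case (ii), minimizing geodesics give a continuous right inverse of the endpoint map, so $S_r$ is homeomorphic to a retract of $\mathcal P_r$.

For (iii), let $c$ be a shortest path from $p_0$ to $S$. Both $c$ and the loop followed by $c$, parametrized with constant speed, belong to $\mathcal P_r$. Join them by a path in $\mathcal P_r$. The endpoints trace the required loop. ∎

If $K=\{0\}$ and $\dim M=n$, the points of $S_r$ are isolated, so connectedness means uniqueness. In that special case a larger radius is known [9]. For the general problem, we show next that $\Phi$ cannot be improved.

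**Lemma 3.3.** *Let $L$ be smooth and $0<r<r_0$. Every minimizer $\sigma$ in (1.2) is positive. With $X(t)=(r-t,\sigma)$, the plane curve*

$$z(t)=(z_1(t),z_2(t)):=\frac{X(0)}{|X(0)|}-\int_0^tL(u)\frac{X(u)}{|X(u)|}\,du$$

*satisfies $z(r)=(\mu,0)$ with $\mu>0$, and $\int_0^rz_1=\Phi(r)$.*

*Proof.* The derivative of the expression in (1.2) with respect to $\sigma>0$ is

$$\sigma\left(\frac1{|X(0)|}-\int_0^r\frac{L(u)}{|X(u)|}\,du\right).$$

The integral tends to infinity as $\sigma\downarrow0$. So a minimizer is positive, and the bracket vanishes there. This gives $z_2(r)=0$ and $z_1(r)=\int_0^ruL(u)/|X(u)|\,du>0$. The last assertion follows from the integration by parts in (3.2). ∎

We shall apply this lemma to $\kappa L$ with $0<\kappa<1$, and write $\Phi_\kappa$ for the corresponding function (1.2). Clearly $\Phi_\kappa(r)\to\Phi(r)$ as $\kappa\uparrow1$. We write $z(0)=(\cos\theta,\sin\theta)$, where $0<\theta<\pi/2$.

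**Theorem 3.2.** *Let $L$ be smooth, $0<r<r_0$ and $h>\Phi(r)$. For $K=\{0\}$ or $K=(-\infty,0]$, there is a $C^1$ function on the Euclidean plane which satisfies the radial $L$-average Lipschitz condition on $B(0,r)$, has $\xi<h$, and has $S_r$ disconnected.*

*Proof.* Choose $\kappa<1$ with $\xi_0:=\Phi_\kappa(r)<h$, and extend the corresponding curve $z$ smoothly to $[0,\infty)$. Put $(a_1,a_2):=z-z(0)$. For a large integer $N$, define in polar coordinates

$$f(t,\vartheta):=\xi_0-t\cos(\vartheta-\theta)-\int_0^ta_1(u)\,du-t\,a_2(t)\frac{\sin N\vartheta}{N}.$$

With $e_t,e_\vartheta$ the polar orthonormal frame,

$$-\operatorname{grad}f=z(0)+\Big(a_1+(ta_2)'\frac{\sin N\vartheta}N\Big)e_t+a_2\cos(N\vartheta)\,e_\vartheta.$$

Thus $f$ is $C^1$, its gradient at the origin is $-z(0)$, and $\xi=\xi_0$. For $t\le r$, the radial derivative of the gradient has norm at most $\kappa L(t)+O(1/N)$. So (2.1) holds for large $N$.

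Since $a_2(r)=-\sin\theta$, for fixed $N$ we have

$$f(r,\vartheta)=r\Big(\cos\theta-\cos(\vartheta-\theta)+\sin\theta\,\frac{\sin N\vartheta}N\Big)=\frac{r\cos\theta}2\,\vartheta^2+O(\vartheta^3).$$

Also $\partial_tf(r,0)=-\mu<0$. Hence $(r,0)$ is an isolated point of $S_r$. For large $N$ we have $f(r,\theta)<0$, so the ray $\vartheta=\theta$ contains another point of $S_r$. ∎

## 4. SPECIAL CASES AND APPLICATIONS

The first three subsections concern constant $L$. The last one concerns the $\gamma$-condition and analytic mappings.

### 4.1. Kantorovich's type theorem

Let $\tau_*=1.1996\ldots$ be the positive root of $\tau\tanh\tau=1$, and put

$$h_*:=\frac1{2\tau_*}=0.4167\ldots,\qquad r_*:=\frac1{\tau_*^2}=0.6948\ldots.$$

**Lemma 4.1.** *Let $L$ be constant and $0<r<1/L$. Then*

$$L\Phi(r)=\frac{1-Lr+(\tau Lr)^2}{2\tau},\qquad\text{where }\tau>0\text{ solves }\ \frac{\tanh\tau}\tau=Lr.$$

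*The function $\Phi$ increases up to $r=r_*/L$, where it equals $h_*/L$, and then decreases.*

*Proof.* By scaling we may take $L=1$. Write $r=\sigma\sinh\tau$ at a minimizer. The stationarity condition in Lemma 3.3 becomes $\sqrt{r^2+\sigma^2}=1/\tau$, so $r=\tanh\tau/\tau$. The formula follows from

$$\int_0^r\sqrt{s^2+\sigma^2}\,ds=\frac12\Big(\frac r\tau+\sigma^2\tau\Big).$$

By stationarity in $\sigma$, we have $\Phi'(r)=\tanh\tau-1/\tau$. Since $\tau$ decreases as $r$ increases, the last assertion follows. ∎

Combining this lemma with Theorem 3.1 gives the following result.

**Corollary 4.1.** *Suppose that $Df$ satisfies the radial Lipschitz condition with constant $L$ on $B(p_0,r)$, where $r=r_*/L$. If $L\xi\le h_*$, then $S_r$ is nonempty and connected. If $L\xi<h_*$, then $\mathcal P_r$ is contractible.*

No radius $r\ge1/L$ can be used, however small the positive bound on $\xi$ is. Indeed, take $f(x_1,x_2)=x_1x_2-\varepsilon$, $K=\{0\}$ and $p_0=(\cos\alpha,-\sin\alpha)$, with $\alpha>0$ small. Then $L=1$, and for small $\varepsilon>0$ both branches of the hyperbola meet $B(p_0,1)$.

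### 4.2. Extremal surfaces

The functions in Theorem 3.2 have large second derivatives in the angular direction. We now remove this feature by choosing the metric suitably. The symbols $\nabla$ and $|\cdot|$ refer to the Euclidean structure of $\mathbb C$.

**Lemma 4.2.** *Let $V$ be smooth and positive on an open subset of $\mathbb C$, and let $f$ be affine with $|\nabla f|=1$. In the metric $|d\zeta|^2/(2V)$,*

$$\|\operatorname{grad}f\|=\sqrt{2V},\qquad\|D^2f\|=|\nabla V|.$$

*Proof.* The first identity is clear. Write the metric as $e^{2u}|d\zeta|^2$. Then

$$D^2f=-du\otimes df-df\otimes du+\langle\nabla u,\nabla f\rangle|d\zeta|^2.$$

The Euclidean eigenvalues of this form are $\pm|\nabla u|$. Its Riemannian norm is therefore $e^{-2u}|\nabla u|=|\nabla V|$. ∎

**Theorem 4.1.** *Let $L=1$, $0<r<1$ and $h>\Phi(r)$. There are a smooth complete metric on the plane, a point $p_0$ and a smooth function $f$ such that*

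$$\|\operatorname{grad}f(p_0)\|=1,\qquad\|D^2f\|\le1\ \text{everywhere},\qquad0<f(p_0)<h,$$

*and $\mathcal P_r$ is disconnected, both for $K=\{0\}$ and for $K=(-\infty,0]$.*

*Proof.* Since $\sigma=0$ is not a minimizer in (1.2), we have $\Phi(r)<r-r^2/2$. Choose $\kappa<1$ with

$$\xi_0:=\Phi_\kappa(r)<\min\{h,\ r-r^2/2\}.$$

**Step 1: an arc.** Regard the corresponding curve of Lemma 3.3 as complex valued, and write

$$z=\omega e^{i\alpha},\qquad z'=-\kappa e^{i\delta},\qquad\delta(t)=\arg(r-t+i\sigma).$$

On $[0,r]$ we have $z_1\ge\mu>0$, $z_2\ge0$ and $\theta\le\delta\le\pi/2$. Moreover, $\operatorname{Im}(e^{-i\theta}z)$ starts at zero and is nonincreasing. Hence

$$0\le\alpha\le\theta\le\delta\le\pi/2.$$

The curve $\Gamma(t):=\int_0^tz(u)\,du$ is an embedded arc. It starts at $0$ and meets the line $\operatorname{Re}\zeta=\xi_0$ orthogonally at $t=r$. The inequalities between the angles give

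$$|(\omega^2/2)'|=\kappa\omega\cos(\delta-\alpha)\le\kappa\omega\cos(\theta-\alpha)=\kappa\operatorname{Re}(e^{-i\theta}\Gamma').$$

Integrating, we obtain

$$\tfrac12|\omega(t)^2-\omega(t')^2|\le\kappa|\Gamma(t)-\Gamma(t')|\qquad(t,t'\in[0,r]).\tag{4.1}$$

**Step 2: the metric near the arc.** Extend $\Gamma$ slightly beyond its endpoints, and use the tubular coordinates $\zeta=\Gamma(t)+s\,ie^{i\alpha(t)}$. Then $|d\zeta|^2=(\omega-s\alpha')^2dt^2+ds^2$. Put $V_0:=\frac12(\omega-s\alpha')^2$, so that

$$\frac{|d\zeta|^2}{2V_0}=dt^2+\frac{ds^2}{2V_0}.\tag{4.2}$$

On the arc $\Gamma([0,r])$ we have

$$V_0=\omega^2/2,\qquad|\nabla V_0|^2=\omega'^2+\omega^2\alpha'^2=|z'|^2=\kappa^2.\tag{4.3}$$

**Step 3: extension to the plane.** Fix $\kappa'\in(\kappa,1)$. The function $V_0$ is $\kappa'$-Lipschitz for the Euclidean distance on some compact neighbourhood $T$ of the arc. Otherwise there would be violating pairs of points converging to the arc. Distinct limits would contradict (4.1), and equal limits would contradict (4.3).

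By McShane's extension theorem and truncation, $V_0|_T$ extends to a $\kappa'$-Lipschitz function $V_1$ on $\mathbb C$ lying between two positive constants. Let $\chi$ be a smooth cutoff, supported in the interior of $T$ and equal to one near the arc. Let $V_2$ be a mollification of $V_1$, and set

$$V:=\chi V_0+(1-\chi)V_2.$$

Then $V$ is smooth, and $|\nabla V|\le\kappa'+|\nabla\chi|\,|V_1-V_2|\le1$ if the mollification is fine enough. The metric $|d\zeta|^2/(2V)$ is complete, since $V$ is bounded. By Lemma 4.2, the point $p_0=0$ and the function $f=\xi_0-\operatorname{Re}\zeta$ satisfy the stated bounds.

**Step 4: disconnectedness.** By (4.2), the curve $c(u):=\Gamma(ru)$ belongs to $\mathcal P_r$. Any sufficiently close curve in $\mathcal P_r$ stays in the region where the metric is (4.2). It starts at $t=s=0$, and it ends where $t\ge r$, because the line $t=r$ is the line $f=0$. Its speed is at most $r$, which forces $s\equiv0$ and $t=ru$. So $c$ is isolated in $\mathcal P_r$.

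Along the unit speed geodesic from $p_0$ in the direction $-\operatorname{grad}f(p_0)$, we have $f\le\xi_0-t+t^2/2$. This geodesic reaches a zero of $f$ before time $r$, and thus gives a second element of $\mathcal P_r$. ∎

Together with the hyperbola in Section 4.1, this shows that $h_*$ is optimal for the path space. If $h>h_*$, there is no radius $r$ for which $L\xi\le h$ and a global Lipschitz condition ensure that $\mathcal P_r$ is connected.

### 4.3. The influence of curvature

We first justify the statement about the reach made in the introduction.

**Example 4.1.** In Lemma 4.2, take $V=\frac12+\sqrt{(\operatorname{Im}\zeta)^2+\varepsilon^2}-\varepsilon$, $p_0=0$ and $f=\xi-\operatorname{Re}\zeta$, with any $\xi>0$. The metric is complete and $\|D^2f\|\le1$. By symmetry, the real axis and the line $f=0$ are geodesics. The curvature along the axis is $1/\varepsilon$.

If $\pi\sqrt\varepsilon/2<\xi$, the segment $[0,\xi]$ has a focal point of the line in its interior, so it is not a shortest path to $S$. A shortest path meets the line orthogonally and therefore ends off the axis. Reflection gives a second nearest solution.

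For comparison, we record what the full Lipschitz condition gives in flat space. Put

$$\Phi_E(r):=\tfrac{\sqrt3}2\,r\sqrt{1-r^2}.$$

Its maximum is $\Phi_E(1/\sqrt2)=\sqrt3/4=0.4330\ldots>h_*$. The proof below uses the two-point inequality of Wells [17].

**Proposition 4.1.** *Let $M=\mathbb R^m$, let $\beta Df$ be $L$-Lipschitz on $B(p_0,r)$, and let $Lr<1$. If $L\xi<\Phi_E(Lr)$, then $\mathcal P_r$ is contractible, and so $S_r$ is connected.*

*Proof.* We may take $L=1$ and $p_0=0$. By Lemma 3.2 and the first assertion of Lemma 3.1, it suffices to show that $g(0)-g(x)\ge\Phi_E(r)$ whenever $g=g_y$, $x=re$, $|e|=1$ and $\nabla g(x)=-\mu e$ with $\mu>0$.

Put $\omega:=|\nabla g(0)|\ge1$ and $\Delta:=\nabla g(x)-\nabla g(0)$. Then $(\omega-\mu)^2\le|\Delta|^2\le r^2$. At the point $(x+\Delta)/2\in\overline B(0,r)$, compare the upper Taylor bound from $0$ with the lower Taylor bound from $x$. This gives

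$$g(0)-g(x)\ge\mu r+\frac r2\langle\Delta,e\rangle+\frac{|\Delta|^2-r^2}4=\frac{3\mu r}4+\frac{r(\omega^2-|\Delta|^2)}{4\mu}+\frac{|\Delta|^2-r^2}4.$$

The last expression is affine in $|\Delta|^2$. Its values at the two endpoints are

$$r\omega-\frac{r^2}2+\frac{(\omega-\mu-r)^2}4\qquad\text{and}\qquad\frac r4\Big(3\mu+\frac{\omega^2-r^2}\mu\Big).$$

The first is at least $r-r^2/2\ge\Phi_E(r)$. The second is at least $\Phi_E(r)$ by the arithmetic–geometric mean inequality. ∎

This improvement does not survive small changes of the metric.

**Theorem 4.2.** *Arbitrarily $C^\infty$-close to the Euclidean metric of the plane, and equal to it outside a fixed compact set, there are metrics with the following property. For some smooth $f$, some $p_0$ and some $L,r$ with $Lr<1$,*

$$\|\operatorname{grad}f(p_0)\|=1,\qquad\|D^2f\|\le L\ \text{on }B(p_0,r),\qquad0<Lf(p_0)<\Phi_E(Lr),$$

*and $S_r$ is disconnected, both for $K=\{0\}$ and for $K=(-\infty,0]$.*

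*Proof.* Let $a=1/\sqrt2$ and $\mu_0=1/\sqrt6$. For $\mu$ near $\mu_0$, define $x\in\mathbb C$ by $|x|=\mu$, $|x-a|=1$ and $\operatorname{Im}x>0$, and put $p_0:=x-a$. At $\mu=\mu_0$ we have $x=-\sqrt2/6+i/3$.

Let $k=k(\arg w)$ be a smooth function vanishing near $\arg p_0$, to be chosen below. On the disc of radius $0.8$ about $p_0(\mu_0)$, use the metric

$$\frac{|dw|^2}{1+\varepsilon k/|w|^2},$$

and cut off the perturbation before radius $0.9$. In the coordinate $\zeta=w^2/2$, this is the metric of Lemma 4.2 with $V=|\zeta|+\varepsilon k/2$. Since $k$ depends only on the angle,

$$|\nabla_\zeta V|=1+O(\varepsilon^2).$$

For small $\varepsilon$, the injectivity radius at $p_0$ exceeds $0.8$. So $d(p_0,w)$ is smooth in $(w,\mu,\varepsilon)$ for $w$ near $x$. Let $r:=d(p_0,x)=a+O(\varepsilon)$, and let $\eta$ be the argument of the gradient of $d(p_0,\cdot)$ at $x$. Define

$$f(w):=\frac1{2\mu}\operatorname{Re}\big(e^{-i\eta}\,\bar x\,(x^2-w^2)\big).$$

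Then $f(x)=0$, and $\operatorname{grad}f(x)$ points along the inward normal of $\overline B(p_0,r)$. By Lemma 4.2, $\|\operatorname{grad}f(p_0)\|=1$, and we may take $L=1+O(\varepsilon^2)$.

Let $H$ be the second derivative of $f$ at $x$ along $\partial B(p_0,r)$, with respect to arc length. For $\varepsilon=0$ we have $\eta=0$, and direct calculation gives

$$f(p_0)=\frac a4\Big(3\mu+\frac1{2\mu}\Big)=\frac{\sqrt3}4+O\big((\mu-\mu_0)^2\big),\qquad H=\frac{3\mu^2-\frac12}{2a\mu},\qquad\frac{\partial f(p_0)}{\partial\eta}=\frac{a^2\operatorname{Im}x}{2\mu}>0.$$

The derivative of $d(p_0,w)$ at $\varepsilon=0$ is $-\frac12$ times the integral of $k/|\cdot|^2$ over the segment $[p_0,w]$. Write $\partial_\perp$ for differentiation in the direction $i$. At $(\mu,\varepsilon)=(\mu_0,0)$ we get

$$\frac{\partial\eta}{\partial\varepsilon}=-\frac1{2a}\int_0^at\,\partial_\perp\Big(\frac k{|w|^2}\Big)(p_0+t)\,dt.$$

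Along $[p_0,x]$, the angle $\arg w$ is strictly monotone and $\partial_\perp k=-(\operatorname{Re}w/\operatorname{Im}w)\,\partial_tk$. Let $k$ vanish on this segment except on a short final interval, where it increases from $0$ to $1$. As that interval shrinks, $\partial\eta/\partial\varepsilon$ tends to $\operatorname{Re}x/(2\mu_0^2\operatorname{Im}x)<0$. Fix $k$ so that this derivative is negative.

Now take $\varepsilon>0$ small and $\mu=\mu_0+\varepsilon^{2/3}$. For some constants $C_1,C_2>0$,

$$Lf(p_0)=\frac{\sqrt3}4-C_1\varepsilon+o(\varepsilon),\qquad\Phi_E(Lr)=\frac{\sqrt3}4+O(\varepsilon^2),\qquad H\ge C_2\varepsilon^{2/3}.$$

Thus $Lf(p_0)<\Phi_E(Lr)$, while $x$ is an isolated point of $S_r$. Since $\sqrt3/4<a-a^2/2$, the geodesic from $p_0$ in the direction $-\operatorname{grad}f(p_0)$ reaches another solution before time $r$. ∎

**Remark 4.1.** Under the full Lipschitz condition, Theorems 3.1 and 4.1 determine the exact threshold for $\mathcal P_r$. For $S_r$ alone under that condition, we have shown that $\Phi$ is sufficient and $\Phi_E$ is not, but we have not determined the exact threshold. The geodesic in Theorem 4.1 is proved to be minimizing only among nearby curves.

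### 4.4. The γ-condition and Smale's type theorem

Recall from [14] that a $C^2$ mapping $f$ satisfies the $\gamma$-condition on $B(p_0,r)$, where $\gamma r<1$, if

$$\beta\|D^2f(q)\|\le\frac{2\gamma}{\big(1-\gamma(d(p_0,p)+l)\big)^3}$$

whenever a geodesic of length $l$ joins $p$ to $q$ and $d(p_0,p)+l<r$. This implies the $L$-average Lipschitz condition with $L(u)=2\gamma/(1-\gamma u)^3$ [14, Proposition 4.1], for which $r_0=(2-\sqrt2)/(2\gamma)$. If $M$ and $f$ are analytic, the $\gamma$-condition holds on $B(p_0,r_0)$ with

$$\gamma=\gamma(f,p_0):=\sup_{k\ge2}\Big(\frac{\beta\|D^kf(p_0)\|}{k!}\Big)^{1/(k-1)},$$

provided this number is positive and finite [14, Proposition 4.3].

**Corollary 4.2.** *Let $r=2/(9\gamma)$, and suppose that $f$ satisfies the $\gamma$-condition on $B(p_0,r)$. If $\gamma\xi\le1/7$, then $\mathcal P_r$ is contractible and Algorithm 1.1 converges to a point $p^*\in S_r$. Every solution in $\overline B(p_0,r)$ can be joined to $p^*$ by a path of solutions in that ball. For analytic $M$ and $f$, this applies with $\gamma=\gamma(f,p_0)\in(0,\infty)$.*

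*Proof.* We may take $\gamma=1$. Put $A:=\int_0^rL$ and $B:=\int_0^rL(u)(r-u)^2du$. Two applications of the Cauchy–Schwarz inequality give

$$\int_0^rL(u)\sqrt{(r-u)^2+\sigma^2}\,du\le A\sqrt{B/A+\sigma^2}\le\sqrt{r^2+\sigma^2}-\sqrt{(1-A^2)(r^2-B/A)}.$$

For $r=2/9$ we have $A=32/49$ and $B=2\log(9/7)-40/81<0.0089$. Hence

$$\Phi(r)^2\ge(1-A^2)(r^2-B/A)>0.0205>1/49.$$

The conclusions follow from Theorem 3.1 and Corollary 3.1. ∎

The constant $1/7$ is chosen for simplicity and is not claimed to be optimal.
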